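# A Sharp Antenna Threshold for Distributed Array Completion Without the Hankel Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse linear array reveals a few anti-diagonals of an $n\times n$ low-rank Hankel matrix. In automotive radar, this matrix is completed by a nuclear norm program that does not impose the Hankel structure. We determine how many randomly placed antennas that program needs. For each fixed number $r\ge2$ of targets and almost every scene, exact recovery has a sharp threshold at $c_r\log n$ antennas. The constant $c_r=r-\frac12+O(1/r)$ is given by an explicit integral. Imposing the Hankel structure does not lower the threshold, and neither does adding one-bit antennas. The threshold is the same for every continuous placement density that is positive at the center of the aperture, including densities with large gaps. Above it, the entrywise $\ell_1$ error is linear in the quantization step, with a constant independent of the aperture.

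## I. Introduction

Collaborating automotive radars synthesize a virtual array with a large aperture and few elements. The response of the filled array to $r$ targets forms a Hankel matrix of rank $r$, so the missing elements can be estimated by matrix completion. Eamaz, Yeganegi, Hu, Soltanalian and Sun [1] do this with a mixture of one-bit and multi-bit analog-to-digital converters (ADCs). In their simulations, the position of the multi-bit ADCs hardly matters, and they ask for a theory of this indifference. By contrast, the Cramér–Rao bound favors placing such ADCs at the edges [2].

The program in [1] minimizes the nuclear norm over *all* matrices. The Hankel structure is restored only afterwards, by averaging. Moreover, the guarantee in [1] assumes uniformly sampled entries, whereas an antenna reveals a whole anti-diagonal. This suggests a question: **how many extra antennas does it cost to ignore the Hankel structure, and does the cost depend on their placement?**

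For independently sampled entries, nuclear norm minimization is well understood [3], [4], and $O(nr\log n)$ entries are now known to suffice at bounded incoherence [5], [6]. Results for deterministic masks assume a regular sampling graph with a large spectral gap [7]. A union of anti-diagonals is in general irregular. With the Hankel constraint, $O(r\log^4n)$ uniformly placed antennas suffice at bounded incoherence [8]. Atomic norm minimization has a guarantee of order $r$ times logarithmic factors for separated targets with random phases [9]. Sharp constants are known for Gaussian measurements of sparse vectors [10], but we know of none for either nuclear norm program with antenna sampling.

In this paper, we find the sharp constant for both programs and show that it is the same. For fixed $r$, the cost of ignoring the structure is therefore $o(\log n)$ antennas. The constant is also unchanged by the placement density, which gives an asymptotic form of the indifference reported in [1].

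Several ideas in the proofs come from earlier work. Dual certificates are from [3], [4], and localizing a random Toeplitz matrix in frequency is from [11]. Our embedding lemma combines the differencing argument of the Darmois–Skitovich theorem [12] with the expansion of random Cayley graphs [13]. The converse is a convex hull threshold in the spirit of [14], proved by soft covering [15].

*Notation:* We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(u)=\exp(2\pi\sqrt{-1}\,u)$, and $\|u\|_{\mathbb T}$ is the distance to the nearest integer. Logarithms are natural. The operator, nuclear, Frobenius, entrywise $\ell_1$ and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_\star$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$. Gradients on $\mathbb C=\mathbb R^2$ are written as complex numbers. "W.h.p." means with probability tending to one as $n\to\infty$. Constants $C$ may depend on the scene, the placement density and $\lim m/\log n$, but not on $n$.

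## II. Distributed Array Completion Without the Hankel Constraint

This section describes the array model and then states the results. The proofs are in the appendices.

### A. Distributed Sparse Array

Fix $r\ge2$ targets with spatial frequencies $\omega_l\in\mathbb T$ and nonzero amplitudes $a_l=|a_l|e(\psi_l)$. The noiseless response and its Hankel matrix are
$$x_t=\sum_{l=1}^r a_le(\omega_lt),\quad 0\le t\le 2n-2,\qquad \mathbf X=\mathcal H(x)=[x_{i+j}]_{i,j=0}^{n-1}.$$
The scene is *generic* if $1,\omega_1,\dots,\omega_r$ are linearly independent over $\mathbb Q$ and $\omega_1-\omega_2$ is not a Liouville number. This holds for almost all frequencies and places no condition on the amplitudes.

A *taper* is a continuous probability density $\rho$ on $[0,2]$. The antenna positions $t_1,\dots,t_m$ are independent with a law $P_n$ satisfying
$$\max_t|nP_n(t)-\rho(t/n)|\to0 .$$
Uniform positions give $\rho=\frac12$. The anti-diagonal of a uniformly random entry gives the triangle $\operatorname{tri}(s)=1-|s-1|$.

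Tapers may have gaps. Two radars occupying $[0,b]$ and $[1-b,1]$ have monostatic virtual elements in $[0,2b]\cup[2-2b,2]$ and bistatic ones in $[1-b,1+b]$. Our recovery result assumes only $\rho(1)>0$, which the bistatic cluster provides. Some such assumption is needed: without that cluster, entire rows of $\mathbf X$ are unobserved when $b<1/4$.

Let $\Omega=\{(i,j):i+j\in\{t_1,\dots,t_m\}\}$, and let $\mathbf Q$ hold the quantized observations. The program of [1] is
$$\min_{\mathbf X'\in\mathbb C^{n\times n}}\|\mathbf X'\|_\star\quad\text{subject to}\quad\|\mathcal P_\Omega(\mathbf X')-\mathbf Q\|_{\rm F}\le q. \tag{1}$$

### B. The Completion Threshold

For $\xi\in\mathbb C$ and $|z|<1$, put
$$\Lambda(\xi)=\log\int_{\mathbb T}\exp\big(\operatorname{Re}\bar\xi e(u)\big)\,du=\log I_0(|\xi|),\qquad J(z)=\sup_\xi\big(\operatorname{Re}\bar\xi z-\Lambda(\xi)\big).$$

**Definition 1.** Let $g(\phi)=\sum_{l=1}^re(\phi_l)$ for $\phi\in\mathbb T^r$. The threshold constant $c_r$ is given by
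$$\frac1{c_r}=\int_{\mathbb T^r}J\big(g(\phi)/r\big)\,d\phi .$$

We measure the size of a matrix on the observed entries by
$$\mathcal D(\mathbf H)=\frac1{mn}\sum_{p=1}^m\ \sum_{i+j=t_p}|H_{ij}|.$$
Let $\mathbf A=[e(\omega_li)]\in\mathbb C^{n\times r}$, and let $T=\{\mathbf A\mathbf B+\mathbf B'\mathbf A^\top\}$ be the tangent space at $\mathbf X$. Let $\mathbf E=\mathbf U\mathbf V^*$, where $\mathbf X=\mathbf U\boldsymbol\Sigma\mathbf V^*$ is the compact singular value decomposition.

From now on, the scene is generic and $m/\log n\to c\in(0,\infty)$. The first lemma is an $\ell_1$ embedding of the tangent space. It holds for every $c>0$.

**Lemma 1.** If $\rho(1)>0$, then w.h.p. every $\mathbf Z\in T$ satisfies $\|\mathbf Z\|_1/n^2\le C\,\mathcal D(\mathbf Z)$.

The constant $c_r$ enters through the dual certificate.

**Lemma 2.** If $\rho(1)>0$ and $c>c_r$, there is $\gamma>0$ such that w.h.p. some matrix $\mathbf Y$ satisfies
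$$|\langle\mathbf Y,\mathbf H\rangle|\le Cn\mathcal D(\mathbf H)\ \text{ for all }\mathbf H,\qquad \|\mathcal P_T\mathbf Y-\mathbf E\|_{\max}=o(1/n),\qquad \|\mathcal P_{T^\perp}\mathbf Y\|\le1-\gamma .$$

**Theorem 1.**

(a) If $c>c_r$ and $\rho(1)>0$, then w.h.p. every $\mathbf X'\in\mathbb C^{n\times n}$ with $\|\mathbf X'\|_\star\le\|\mathbf X\|_\star$ satisfies
$$\frac1{n^2}\|\mathbf X'-\mathbf X\|_1\le C\,\mathcal D(\mathbf X'-\mathbf X).$$

(b) If $c<c_r$, then for every taper there is w.h.p. a Hankel matrix $\mathbf X'$ with
$$\mathcal P_\Omega(\mathbf X')=\mathcal P_\Omega(\mathbf X),\qquad\|\mathbf X'\|_\star<\|\mathbf X\|_\star,\qquad\frac1{n^2}\|\mathbf X'-\mathbf X\|_1\ge\frac12\min_l|a_l|.$$

With exact data and $\rho(1)>0$, $\mathbf X$ is thus the unique solution of (1) above the threshold. Below it, $\mathbf X$ is not a solution, even under the Hankel constraint. The proof of (b) shows that atomic norm minimization also fails to recover the scene there.

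The antennas are distinct w.h.p., so $\mathcal D(\mathbf H)\le\|\mathcal P_\Omega\mathbf H\|_{\rm F}/\sqrt{mn}$. In case (a), whenever $\mathbf X$ is feasible, every solution of (1) therefore has $\|\hat{\mathbf X}-\mathbf X\|_1/n^2\le Cq/\sqrt{mn}$.

**Corollary 1 (mixed precision).** Let $\rho(1)>0$, and give the $m$ antennas ADCs of step $\Delta_2\ge0$. Add any finite number of one-bit antennas, anywhere, with independent uniform dithers. Minimize the nuclear norm over the matrices whose observed entries lie in the closed quantization cells of the data.

- If $c>c_r$, then w.h.p. every minimizer satisfies $\|\hat{\mathbf X}-\mathbf X\|_1/n^2\le C\Delta_2$.
- If $c<c_r$, then w.h.p. $\mathbf X$ is not a minimizer, even when $\Delta_2=0$.

*Proof.* The first claim follows from (a). For the second, $\mathbf X$ almost surely satisfies every one-bit constraint strictly. With $\mathbf X'$ from (b) and small $\epsilon>0$, the matrix $\mathbf X+\epsilon(\mathbf X'-\mathbf X)$ is feasible and has smaller nuclear norm. ∎

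## III. Investigation of the Threshold Constant

We first record some properties of $\Lambda$ and $J$. The function $\Lambda$ is $1$-Lipschitz and increasing in $|\xi|$. On the open unit disc, $J$ is radial and smooth, with positive definite Hessian. For $\xi=\nabla J(z)$, the von Mises density
$$f_\xi(u)=\exp\big(\operatorname{Re}\bar\xi e(u)-\Lambda(\xi)\big)$$
satisfies $\int e(u)f_\xi=z$ and $\int f_\xi\log f_\xi=J(z)$.

Under $f_\xi$, the variable $V=|\xi|-\operatorname{Re}\bar\xi e(u)\ge0$ has a second moment bounded uniformly in $\xi$, because $1-\cos2\pi u\asymp\|u\|_{\mathbb T}^2$. Since $\mathbb EV=|\xi|(1-|z|)$, we obtain
$$|\nabla J(z)|\le\frac{C}{1-|z|},\qquad J(z)\le C\log\frac1{1-|z|}. \tag{2}$$
The first two terms of $g$ give
$$1-|g(\phi)|/r\ \ge\ \|\phi_1-\phi_2\|_{\mathbb T}^2/r. \tag{3}$$
Hence the integral in Definition 1 is finite.

Next, $\Lambda(\xi)<|\xi|^2/4$ for $\xi\ne0$, so $J(z)>|z|^2$ for $z\ne0$. Since $\int|g|^2=r$, it follows that
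$$0<c_r<r .$$
In particular, $r\log n$ antennas are above the threshold for every $r$.

Finally, $J(z)=|z|^2+|z|^4/4+O(|z|^6)$ for $|z|\le\frac12$, while $\int|g|^4=2r^2-r$ and $\int|g|^6=O(r^3)$. The region $|g|>r/2$ contributes exponentially little, by Hoeffding's inequality, (2), (3) and Cauchy–Schwarz. Thus $1/c_r=1/r+1/(2r^2)+O(r^{-3})$, and
$$c_r=r-\tfrac12+O(1/r).$$

## IV. Discussion

To first order, exact nuclear norm completion depends only on the number of high-precision antennas. The Hankel constraint, the target amplitudes and the one-bit antennas do not affect it. Neither does the taper, provided the center is populated.

The theorem is asymptotic, with $r$ fixed, and it makes no numerical prediction for the $75\times75$ experiment of [1]. It also treats the virtual positions as independent, whereas a MIMO array forms them as sums. Our proof of taper independence uses the rare antennas at which all targets are nearly in phase. These disappear when $r$ grows quickly with $n$, and we leave that regime open.

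## Appendix A: Preliminaries and Proof of Lemma 1

Put $\phi(t)=(\psi_l+\omega_lt)_l$ and $\mathbf v(t)=(e(\omega_lt))_l$. Let $N_t$ be the number of antennas at $t$, and let $\mathbf E_0=[g(\phi(i+j))/n]\in T$. Since $\mathbf A^*\mathbf A=n\mathbf I+O(1)$, orthonormalizing $\mathbf A$ in $\mathbf X=\mathbf A\operatorname{diag}(a)\mathbf A^\top$ gives
$$\|\mathbf X\|_\star=n\sum_l|a_l|+O(1),\qquad\|\mathbf E-\mathbf E_0\|_{\max}=O(n^{-2}). \tag{4}$$
The projection $\mathbf P=\mathbf A(\mathbf A^*\mathbf A)^{-1}\mathbf A^*$ has entries $O(1/n)$, and
$$\mathcal P_T\mathbf M=\mathbf P\mathbf M+\mathbf M\mathbf P^\top-\mathbf P\mathbf M\mathbf P^\top. \tag{5}$$
Call $\sum_jM_{ij}\bar{\mathbf v}(i+j)$ and $\sum_iM_{ij}\bar{\mathbf v}(i+j)$ the *row and column moments* of $\mathbf M$. By (5), $\|\mathcal P_T\mathbf M\|_{\max}$ is at most $C/n$ times the largest norm of a moment. Likewise, $\|\mathcal P_T\mathbf M\|_1$ is at most $C$ times the sum of these norms.

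Define the major arcs
$$\mathfrak M_L=\{\theta\in\mathbb T:\ \|q\theta+k\cdot\omega\|_{\mathbb T}\le L/n\text{ for some integer }1\le q\le L\text{ and }k\in\mathbb Z^r,\ |k|_\infty\le L\}.$$

**Lemma 3.** Let $F$ be continuous on $\mathbb T^r\times\mathbb T\times[0,2]$, and let $\epsilon>0$. There is $L$ such that, for large $n$ and all $\theta\notin\mathfrak M_L$,
$$\Big|\frac1n\sum_tF(\phi(t),\theta t,t/n)-\int F\Big|\le\epsilon .$$

*Proof.* Approximate $F(\phi,u,s)$ uniformly by a finite sum of terms $e(k\cdot\phi+qu)$ times a polynomial in $s$. By summation by parts, a term with $(k,q)\ne0$ contributes $O\big(1/(n\|q\theta+k\cdot\omega\|_{\mathbb T})\big)$. This is $O(1/L)$ if $q\neq0$, and it is $o(1)$ if $q=0$. ∎

In particular, $(\phi(t_p),t_p/n)$ converges in law to $d\phi\otimes\rho(s)ds$.

**Proof of Lemma 1.** Fix $a\le1/4$ with $\rho>0$ on $[1-2a,1+2a]$. Split $\{0,\dots,n-1\}$ into a fixed even number $B$ of nearly equal intervals $I_b$. Take $B$ so large that the *central blocks* $I_b\times I_{b'}$, those with $b+b'\in\{B,B+1\}$, lie in the band $|i+j-n|\le an$.

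Normalize $\|\mathbf Z\|_1=n^2$, and put $D=\mathcal D(\mathbf Z)$. For sequences, write $|f|_1=\frac1n\sum_i|f(i)|$ and $\partial_df(i)=f(i+d)-f(i)$. By (5), there are $\mathbb C^r$-valued sequences $\alpha,\beta$, extended by zero, with
$$Z_{ij}=\mathbf v(i+j)^\top\big(\alpha(i)+\beta(j)\big),\qquad|\alpha|_1+|\beta|_1\le C .$$
Fix a small $\eta>0$. The constants $C$ below do not depend on $\eta$, and the events do not depend on $\mathbf Z$.

Steps 1–3 treat $f=\alpha1_{I_b}$ with $I_b$ in the first half. They use the antennas with $t/n\in[1-a,1)$, each of which observes every row of that half. For the second half, use $t/n\in[1,1+a]$. The same arguments apply to $\beta$.

*Step 1: Short intervals carry little mass.* Choose disjoint cubes $U_1,\dots,U_r\subset\mathbb T^r$ such that any $r$ vectors $\mathbf v(t)$, one with $\omega t\in U_l$ for each $l$, form a matrix with bounded inverse. Small cubes around the phases of the rows of a Fourier matrix will do. Let group $l$ consist of the antennas in use with $\omega t_p\in U_l$. W.h.p. each group has at least $m/C$ members. Averaging over one antenna from each group gives
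$$|\alpha(i)|\le\frac Cm\sum_p\big(|Z_{i,t_p-i}|+|\beta(t_p-i)|\big),$$
where the sum runs over the groups. W.h.p. every interval of length $\eta n$ contains at most $C\eta m$ antennas. Hence $|\alpha1_I|_1\le C(D+\eta)$ for every such interval $I$.

*Step 2: Differences of order $r$ are small.* Cut each $U_l\times[1-a,1)$ into boxes of side at most $\eta$. Condition on the box containing each $(\omega t_p,t_p/n)$, and pair the antennas within each box in the order of their indices. Each group yields at least $m/C$ pairs.

For a pair $(t,t')$, put $d=t'-t$. Then $|d|\le\eta n$ and $|\mathbf v(t')-\mathbf v(t)|\le C\eta$. If $i,i+d\in I_b$ and $j=t-i$, then
$$Z_{i+d,j}-Z_{ij}=\mathbf v(t)^\top\partial_df(i)+O(\eta)\big(|\alpha(i+d)|+|\beta(j)|\big).$$
Step 1 handles the ends of $I_b$. So the average of $|\mathbf v(t)^\top\partial_df|_1$ over the pairs of a group is at most $C(D+\eta)$.

Now take one pair from each group. The $r$ vectors $\mathbf v(t)$ form a well-conditioned basis, and the operators $\partial_d$ commute and have norm at most $2$. Therefore
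$$\operatorname*{avg}_{d_1,\dots,d_r}|\partial_{d_1}\cdots\partial_{d_r}f|_1\le C(D+\eta). \tag{6}$$

*Step 3: Smoothing.* The differences $d$ in a group are conditionally independent. Each has one of $O_\eta(1)$ deterministic symmetric laws, which we call *box laws*. Their atoms are $O_\eta(1/n)$. Let $\nu_l$ be the average of the laws of the differences in group $l$. We claim that w.h.p., for all $\theta\in\mathbb T$,
$$\sum_d\nu_l(d)|1-e(\theta d)|^2\le C\operatorname*{avg}_{d\text{ in group }l}|1-e(\theta d)|^2+\eta. \tag{7}$$

Both sides are $O(n)$-Lipschitz. It thus suffices to prove (7), with $\eta/2$ in place of $\eta$, on a fine uniform grid of $O_\eta(n)$ points. For a small $\epsilon$, call $\theta$ exceptional if $|\hat\nu(q\theta)|\ge\epsilon$ for some box law $\nu$ and some $1\le q\le1/\epsilon$. By the discrete Parseval identity, only $O_{\eta,\epsilon}(1)$ grid points are exceptional. Hoeffding's inequality handles these.

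At any other point, majorizing by a Fejér kernel gives $\Pr(\|\theta d\|_{\mathbb T}\le\epsilon)\le C\epsilon$. If the group has $N$ pairs, the probability that this happens for at least half of them is at most $(4C\epsilon)^{N/2}$. Since $N\ge(\log n)/C$, this is below $n^{-2}$ for some $\epsilon$ independent of $\eta$. Outside that event, the average in (7) is at least $8\epsilon^2$, while the left side is at most $4$. A union bound proves (7).

By Plancherel's identity, (7) bounds the averaged squared $\ell_2$ norm of $\partial_dh$. For an indicator $h$, this equals the $\ell_1$ norm. Integrating over the level sets of each real coordinate gives, for every finitely supported $h$,
$$|h-\nu_l*h|_1\le C\operatorname*{avg}_d|\partial_dh|_1+C\eta|h|_1 .$$
Apply this once for each $l$ and use (6). We get $|\prod_l(\mathrm{Id}-\nu_l*)f|_1\le C(D+\eta)$. Expanding the product yields
$$f=\sum_{\text{box laws }\nu}\nu*f_\nu+f',\qquad\sum_\nu|f_\nu|_1\le C,\qquad|f'|_1\le C(D+\eta). \tag{8}$$

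*Step 4: The central blocks are small.* Define
$$\Gamma(t)=\frac1n\Big(\frac{N_t}{mP_n(t)}-1\Big)\bar{\mathbf v}(t)\mathbf v(t)^\top\,1_{\{|t-n|\le an\}} .$$
This is a centered average of $m$ independent terms, and $\sum_t|\Gamma(t)|\le C$. By the law of large numbers on a fine partition, its sums over intervals are uniformly $o(1)$ w.h.p. For a box law $\nu$, we have $\mathbb E\sum_t|\Gamma*\nu(t)|^2=O_\eta(1/(mn))$. Hence $\sum_t|\Gamma*\nu(t)|=o(1)$ w.h.p.

On a central block, these facts and (8), applied to $\beta1_{I_{b'}}$, give
$$\frac1n\sum_{i\in I_b}\Big|\sum_{j\in I_{b'}}\Gamma(i+j)\big(\alpha(i)+\beta(j)\big)\Big|\le C(D+\eta).$$
The part of $\Gamma$ containing $N_t$ contributes at most $CD$. So the row moments of the block have total norm at most $C(D+\eta)n^2$, and the same holds for the column moments. The block lies in the tangent space at the corresponding block of $\mathbf X$. The block version of (5) gives $\|\mathbf Z_{bb'}\|_1\le C(D+\eta)n^2$.

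*Step 5: All blocks are small.* Let $\mathbf A_b$ consist of the rows of $\mathbf A$ in $I_b$. The matrix $\mathbf R_{kb}=\mathbf A_k\mathbf A_b^\dagger$ has entries $O(1/n)$ and maps $\mathbf A_b$ to $\mathbf A_k$. Every $\mathbf Z\in T$ therefore satisfies
$$\mathbf Z_{kk'}=\mathbf R_{kb}\mathbf Z_{bk'}+\mathbf Z_{kb'}\mathbf R_{k'b'}^\top-\mathbf R_{kb}\mathbf Z_{bb'}\mathbf R_{k'b'}^\top .$$
Thus three corners of a rectangle of blocks control the fourth. The central blocks connect all block rows and block columns, so they control every block. This gives $1\le C(D+\eta)$, and we take $\eta=1/(2C)$. ∎

## Appendix B: Proof of Lemma 2

Fix $A_1,A_2$ with $1/c<A_1<A_2<1/c_r$. The certificate combines two functions of the phase vector. The first attains the large deviation exponent. The second is concentrated where the targets are nearly in phase, and it balances the rows and columns at almost no cost in the exponent.

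*Step 1: The phase profiles.* For a small $\delta_0>0$ and a large integer $N$, put
$$y_1=\nabla J\big((1-\delta_0)g/r\big),\qquad y_2=\frac{r\,|g|^{2N}g}{\int|g|^{2N+2}} .$$
By symmetry, the Fourier coefficients of $y_\nu$ at the $r$ standard basis vectors of $\mathbb Z^r$ all equal $\lambda_\nu=\int|y_\nu||g|/r$. We have $\lambda_2=1$, and $\int|y_2|\to1$ as $N\to\infty$. By Legendre duality and monotone convergence,
$$\lambda_1-\int\Lambda(y_1)\ \ge\ \int J\big((1-\delta_0)g/r\big)\ \longrightarrow\ 1/c_r\qquad(\delta_0\to0).$$
Fix $\delta_0$ so that the left side exceeds $A_2$.

We claim that there is $b_*<1$, depending on $\delta_0$ and $N$, such that
$$|\hat y_\nu(k)|\le b_*\lambda_\nu\quad\text{whenever }k\text{ is not a standard basis vector}. \tag{9}$$
Write $y_\nu=F(g)$. Then $F$ commutes with rotations, so $\hat y_\nu(k)=0$ unless $\sum_lk_l=1$. We may therefore assume $k_1\ge1$. With $z_0=\sum_{l\ge2}e(\phi_l)$, Green's formula gives
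$$\int_{\mathbb T}F\big(z_0+e(\phi_1)\big)e(-k_1\phi_1)\,d\phi_1=\frac1\pi\int_{|z|<1}\partial_zF(z_0+z)\,\bar z^{\,k_1-1}\,dA(z).$$
Here $\partial_zF>0$ almost everywhere, since $F$ is the gradient of a function whose Laplacian is positive almost everywhere. So $\hat y_\nu(k)$ is the integral of $\bar z^{\,k_1-1}e(-\sum_{l\ge2}k_l\phi_l)$ against a positive density of total mass $\lambda_\nu$. Its modulus is strictly below $\lambda_\nu$ unless $k=(1,0,\dots,0)$. The Riemann–Lebesgue lemma makes the gap uniform, which proves (9).

*Step 2: The spatial kernels.* Take $a$ as in Appendix A. Let $\chi$ be an even continuous probability density supported in $[-a,a]$. On $[0,1]^2$, put
$$w(x,y)=\chi(x+y-1)+\chi(1+x-y)+\chi(1-x+y).$$
This symmetric kernel is supported in $|x+y-1|\le a$. Its integral operator $W$ has eigenfunctions $\cos(k\pi x)$ and eigenvalues $(-1)^k\int\chi(u)\cos(k\pi u)\,du$. Hence $W1=1$, and $W$ has norm $\sigma<1$ on the functions of mean zero.

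For a small $\delta_1>0$, let $\zeta=1/(\operatorname{tri}+\delta_1)$. Let $b$ solve
$$b(x)+Wb(x)=\lambda_1\int_0^1(\rho\zeta)(x+y)\,dy .$$
The solution exists because $\mathrm{Id}+W$ is invertible, and the equation shows that it is continuous. For large $\lambda$, define
$$K_2=w(x,y)\big(\lambda-b(x)-b(y)\big),\qquad K=\lambda_1(\rho\zeta)(x+y)+K_2 .$$
Then $0\le K_2\le K$, and every row and column integral of $K$ equals $\lambda$. By the Schur test, $K$ has operator norm $\lambda$. Also, the kernel $K/\lambda-1$ has norm at most $\sigma+O(1/\lambda)$, which is at most some $\sigma'<1$.

We now choose $\delta_1$, $\lambda$ and $N$, in this order, so that all $f,f'\ge0$ in the unit ball of $L^2[0,1]$ satisfy
$$\iint\Lambda\big(y_1(\phi)\,\zeta(s)\,(f*f')(s)\big)\rho(s)\,d\phi\,ds+\Big(\int|y_2|\Big)\langle f,K_2f'\rangle\le\lambda-A_2. \tag{10}$$

If $\int|y_2|$ is replaced by $1$, the left side becomes $\lambda\langle f,Wf'\rangle+\Phi(f,f')$. Here $\Phi$ is Lipschitz and does not depend on $\lambda$. Since $1*1=\operatorname{tri}$,
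$$\Phi(1,1)=\iint\Lambda(y_1\zeta\operatorname{tri})\rho-\lambda_1\int\rho\,\zeta\operatorname{tri}.$$
This is below $-A_2$ for small $\delta_1$, by the choice of $\delta_0$. Because $f,f'\ge0$, the spectral gap gives
$$\langle f,Wf'\rangle\le1-\tfrac{1-\sigma}4\big(\|f-1\|_2^2+\|f'-1\|_2^2\big).$$
Therefore $\lambda\langle f,Wf'\rangle+\Phi(f,f')\le\lambda+\Phi(1,1)+O(1/\lambda)$. Fix $\lambda$ so that this bound is strictly below $\lambda-A_2$. Then (10) holds for large $N$.

*Step 3: The certificate.* Put $G_1(x,y)=\zeta(x+y)$ and $G_2=K_2/\rho(x+y)$, with $G_2=0$ off the support of $w$. Both are continuous. Define
$$Y_{ij}=\frac{N_{i+j}}{\lambda m}\sum_{\nu=1}^2y_\nu\big(\phi(i+j)\big)\,G_\nu(i/n,j/n).$$
The first property in Lemma 2 holds because the profiles and kernels are bounded.

By Lemma 3 and the law of large numbers, the row moment of $\mathbf Y$ at $i/n\to x$ converges in probability to
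$$(e(\psi_l))_l\cdot\frac1\lambda\int_0^1K(x,y)\,dy=(e(\psi_l))_l .$$
The convergence is uniform in $i$, since the $G_\nu$ are uniformly continuous and short intervals contain few antennas. The column moments, and the moments of $\mathbf E_0$, have the same limit. By (4) and (5), this gives the second property.

Since $\mathbf E_0\in T$, it remains to show that $\|\mathbf Y-\mathbf E_0\|\le1-\gamma$.

*Step 4: Localization in frequency.* Write
$$(\mathbf Y-\mathbf E_0)_{ij}=\sum_{\nu=0}^2z_\nu(i+j)\,G_\nu(i/n,j/n),$$
where $G_0=1$, $z_0(t)=-g(\phi(t))/n$, and $z_\nu(t)=N_ty_\nu(\phi(t))/(\lambda m)$ for $\nu=1,2$. Extend $z_\nu$ by zero, and extend $G_\nu$ to a bounded, uniformly continuous function on $\mathbb R^2$. Since $\sum_t|z_\nu(t)|\le C$, the forms
$$B_\theta(u,v)=\sum_\nu\sum_{i,j\in\mathbb Z}z_\nu(i+j)\,G_\nu(i/n,j/n)\,e(\theta(i+j))\,u_iv_j$$
have norm at most $C$ on $\ell_2(\mathbb Z)$.

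Fix a small $\epsilon>0$ and then a small $\delta>0$. For a unit vector $u\in\mathbb C^n$, put
$$u_\theta(i)=(2\lfloor\delta n\rfloor+1)^{-1/2}\sum_{|i'-i|\le\delta n}u_{i'}e(-\theta i').$$
Then $\int_{\mathbb T}\|u_\theta\|_2^2\,d\theta=1$. Expanding shows that $\int_{\mathbb T}B_\theta(u_\theta,v_\theta)\,d\theta$ equals $B_0(u,v)$ with each $G_\nu(i/n,j/n)$ replaced by its average over the points $((i+h)/n,(j-h)/n)$, $|h|\le\delta n$. For unit vectors $u,v$ and small $\delta$, the two quantities differ by at most $\epsilon$.

Cut $[-\delta n,(1+\delta)n]$ into $R$ equal intervals, and let $\Pi$ average over each of them. A window indicator is nonconstant on at most two of these intervals. Parseval's identity thus gives $\int\|u_\theta-\Pi u_\theta\|_2^2\,d\theta\le C/(R\delta)$.

Take $R$ large, pass to a finite net of the unit ball in the range of $\Pi$, and replace Riemann sums by integrals. This produces a finite set $\mathcal F$ of step functions in the unit ball of $L^2[-\delta,1+\delta]$, independent of $n$, such that for large $n$
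$$\|\mathbf Y-\mathbf E_0\|\le\max_{f,f'\in\mathcal F}\ \sup_\theta\ \operatorname{Re}S(\theta)+2\epsilon. \tag{11}$$
Here
$$\kappa_\nu(s)=\int G_\nu(x,s-x)f(x)f'(s-x)\,dx,\qquad h(t)=\sum_{\nu=1}^2y_\nu(\phi(t))\,\kappa_\nu(t/n),$$
$$S(\theta)=\frac1{\lambda m}\sum_ph(t_p)e(\theta t_p)-\frac1n\sum_tg(\phi(t))\,\kappa_0(t/n)\,e(\theta t).$$
The $\kappa_\nu$ are continuous. Restricting $f,f'$ to $[0,1]$ changes them by $O(\sqrt\delta)$ in $L^1$. Fix $f,f'\in\mathcal F$. Since $S$ is $O(n)$-Lipschitz, we may restrict $\theta$ to a uniform grid of $O_\epsilon(n)$ points, at a cost of $\epsilon$.

*Step 5: Minor arcs.* For fixed $h$, the function $\exp(\operatorname{Re}(he(u))-\Lambda(h))$ has integral $1$ over $u\in\mathbb T$. By Lemma 3, we can choose $L$ so that, for $\theta\notin\mathfrak M_L$,
$$\mathbb E\exp\Big(\operatorname{Re}\big(h(t_1)e(\theta t_1)\big)-\Lambda(h(t_1))\Big)\le1+\epsilon,$$
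and so that the second term of $S(\theta)$ has modulus at most $\epsilon$. By Markov's inequality,
$$\operatorname{Re}\sum_ph(t_p)e(\theta t_p)\le A_1m+\sum_p\Lambda(h(t_p))$$
fails with probability at most $\exp(-(A_1-\epsilon)m)$. This is $o(1/n)$ for small $\epsilon$, because $A_1c>1$. So w.h.p. the inequality holds at all these grid points.

The last sum does not involve $\theta$. By the law of large numbers, the bound $\Lambda(\xi+\xi')\le\Lambda(\xi)+|\xi'|$, and (10) applied to $|f|$ and $|f'|$, it is w.h.p. at most $m(\lambda-A_2+C\sqrt\delta)$. Hence
$$\operatorname{Re}S(\theta)\le1-(A_2-A_1)/\lambda+C\sqrt\delta+\epsilon .$$

*Step 6: Major arcs.* The set $\mathfrak M_L$ contains a bounded number of grid points. At these points, $S=\mathbb ES+o(1)$ w.h.p.

To bound $\mathbb ES$, take any sequence $\theta_n$. The numbers $k\cdot\omega$ are distinct in $\mathbb T$. Along a subsequence, $n\|\theta_n+k\cdot\omega\|_{\mathbb T}\to\infty$ for all $k$ with at most one exception, for which $\theta_n+k\cdot\omega=(\tau+o(1))/n$ with $\tau\in\mathbb R$. Approximate $y_\nu$ by trigonometric polynomials, as in Lemma 3. If there is no exception, then $\mathbb ES(\theta_n)\to0$. Otherwise, $|\mathbb ES(\theta_n)|$ converges to within $C\sqrt\delta$ of
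$$\Big|\iint_{[0,1]^2}K^{(k)}(x,y)\,e(\tau x)f(x)\,e(\tau y)f'(y)\,dx\,dy\Big|,$$
where
$$K^{(k)}=\frac{\hat y_1(k)(\rho\zeta)(x+y)+\hat y_2(k)K_2}\lambda-\hat g(k).$$
For a standard basis vector $k$, $K^{(k)}=K/\lambda-1$ has norm at most $\sigma'$. For any other $k$, (9) gives $|K^{(k)}|\le b_*K/\lambda$, so the norm is at most $b_*$.

Put $2\gamma=\min\{1-\sigma',\,1-b_*,\,(A_2-A_1)/\lambda\}$. This number was determined before $\epsilon$ and $\delta$. Taking those small, (11) gives $\|\mathbf Y-\mathbf E_0\|\le1-\gamma$ w.h.p. ∎

## Appendix C: Proof of Theorem 1

**Part (a).** Write $\mathbf H=\mathbf X'-\mathbf X=\mathbf Z+\mathbf W$, with $\mathbf Z\in T$ and $\mathbf W\in T^\perp$. The subgradient inequality for the nuclear norm and Lemma 2 give
$$0\ge\operatorname{Re}\langle\mathbf E,\mathbf Z\rangle+\|\mathbf W\|_\star\ge-Cn\mathcal D(\mathbf H)-o(1/n)\|\mathbf Z\|_1+\gamma\|\mathbf W\|_\star .$$
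The $\ell_1$ norm of any anti-diagonal of $\mathbf W$ is at most $\|\mathbf W\|_\star$. Thus $\mathcal D(\mathbf W)\le\|\mathbf W\|_\star/n$, and Lemma 1 yields
$$\|\mathbf Z\|_1/n^2\le C\mathcal D(\mathbf H)+C\|\mathbf W\|_\star/n .$$
For large $n$, the two inequalities give $\|\mathbf Z\|_1/n^2+\|\mathbf W\|_\star/n\le C\mathcal D(\mathbf H)$. Since $\|\mathbf W\|_1\le n\|\mathbf W\|_\star$, part (a) follows.

**Part (b).** We reproduce $g(\phi(t))$ at the antennas by a diffuse measure whose total variation is less than $r$.

*Step 1: The target values.* Since $\omega_1-\omega_2$ is irrational and not Liouville, its multiples have discrepancy $O(n^{-c_0})$ for some $c_0>0$ [16, Ch. 2]. Hence
$$\Pr\big(\|\phi_1(t_p)-\phi_2(t_p)\|_{\mathbb T}\le u\big)\le Cu\qquad(u\ge m^{-2}). \tag{12}$$
W.h.p. this distance exceeds $m^{-2}$ for every $p$.

Put $R=m^7$, and cut $\mathbb T^r$ into cubes of side $1/R$. Let $\tilde\phi_p$ be the center of the cube containing $\phi(t_p)$, and put
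$$z_p=(1+m^{-5})\,g(\tilde\phi_p)/r .$$
By (3), w.h.p. $1-|z_p|\ge\|\phi_1(t_p)-\phi_2(t_p)\|_{\mathbb T}^2/(2r)\ge m^{-4}/(2r)$. By (2) and (12), antennas whose distance lies in $[m^{-2},u]$ contribute $O(u\log(1/u))$ in expectation to $\frac1m\sum_pJ(z_p)$. Equidistribution therefore gives $\frac1m\sum_pJ(z_p)\to1/c_r$ in probability. Since $c<c_r$, there is $\epsilon\in(0,\frac12)$ such that w.h.p.
$$\sum_pJ(z_p)\le(1-2\epsilon)\log n. \tag{13}$$

W.h.p. every occupied cube has probability at least $R^{-r}m^{-2}$. Condition on cubes with this property for which (13) and $1-|z_p|\ge m^{-4}/(2r)$ hold. Then the $z_p$ are fixed, and the $t_p$ are independent with atoms at most $n^{-1+o(1)}$.

*Step 2: A tilted density.* Cut $\mathbb T$ into $R$ equal arcs. Let $f_p$ be the von Mises density $f_{\nabla J(z_p)}$ averaged over each arc. On $\mathbb T^m$, define
$$F(u)=\prod_pf_p(u_p)\cdot1\Big\{\prod_pf_p(u_p)\le n^{1-\epsilon}\Big\}.$$
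By (2), $|\nabla J(z_p)|\le Cm^4$. The averaging thus changes the product by a factor $1+o(1)$.

Under the unaveraged product law, the log-density equals $\sum_pJ(z_p)+\sum_p(\mathbb EV_p-V_p)$, with $V_p$ as in Section III. The $V_p$ are independent and nonnegative, with bounded second moments. By (13) and the one-sided Bernstein inequality, the truncation removes mass at most $\exp(-m/C)$.

Let $\chi_0=1$, and let $\chi_p(u)$ be $e(u_p)$ evaluated at the center of the arc containing $u_p$. Then
$$\int F\le1,\qquad\int F\chi_p=z_p+O(1/R)\quad(1\le p\le m). \tag{14}$$

*Step 3: A second moment estimate.* Put $\delta=\epsilon/10$. Call $(\theta,\theta')$ *good* if, for each $p$, the point $(\theta t_p,\theta't_p)$ falls in each product of two arcs with probability $(1\pm n^{-\delta})R^{-2}$. Define the set $\Theta$ of good single frequencies in the same way.

The Erdős–Turán–Koksma inequality [16, Ch. 2] bounds the discrepancy of a law on $\mathbb T^2$ by $C(1/H+M\log^2H)$. Here $M$ is the largest modulus of a Fourier coefficient at a nonzero index in $[-H,H]^2$. Take $H=\lceil n^{2\delta}\rceil$. A bad pair then has
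$$|\mathbb E\,e((q\theta+q'\theta')t_p)|\ge n^{-2\delta}$$
for some $p$ and some nonzero $(q,q')\in[-H,H]^2$. By Parseval's identity, each such event has measure at most $n^{4\delta-1+o(1)}$. So the bad pairs have measure at most $n^{8\delta-1+o(1)}$. The same bound holds for $\mathbb T\setminus\Theta$.

Write $\theta\mathbf t=(\theta t_p)_p$, and put $M_p=\int_\Theta(F\chi_p)(\theta\mathbf t)\,d\theta$ for $0\le p\le m$. For a good pair, the joint law of the $2m$ arcs is uniform up to a relative error $O(mn^{-\delta})$. For a bad pair in $\Theta^2$,
$$\mathbb E\,F(\theta\mathbf t)F(\theta'\mathbf t)\le n^{1-\epsilon}\,\mathbb EF(\theta\mathbf t)\le2n^{1-\epsilon}.$$
Consequently,
$$\mathbb E\Big|M_p-\int F\chi_p\Big|^2\le Cmn^{-\delta}+n^{8\delta-\epsilon+o(1)}=O(mn^{-\delta}).$$
By Chebyshev's inequality and (14), the measure $\mu=F(\theta\mathbf t)1_\Theta\,d\theta$ satisfies w.h.p.
$$\mu(\mathbb T)\le1+1/R,\qquad\int e(\theta t_p)\,d\mu=z_p+O(1/R)\quad\text{for all }p .$$

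*Step 4: The competitor.* Multiply $\mu$ by $r/(1+m^{-5})$. Remove the remaining error at each antenna position $t$ by adding a multiple of $e(-\theta t)\,d\theta$ of size $O(1/R)$. This does not affect the other positions. We obtain a complex measure $\mu'$ such that $g'(t)=\int e(\theta t)\,d\mu'$ equals $g(\phi(t))$ at every antenna. Its density is $O(n^{1-\epsilon})$, and
$$|\mu'|(\mathbb T)\le\frac{r}{1+m^{-5}}+O(m^{-6})\le r-m^{-5}.$$

Let $a_0=\min_l|a_l|$, and put
$$x'_t=x_t-a_0\,g(\phi(t))+a_0\,g'(t),\qquad\mathbf X'=\mathcal H(x').$$
Then $\mathbf X'$ agrees with $\mathbf X$ on $\Omega$. The sequence $x'$ is represented by a measure of total variation at most $\sum_l|a_l|-a_0m^{-5}$. The Hankel matrix of each $e(\theta t)$ has nuclear norm $n$. By (4), for large $n$,
$$\|\mathbf X'\|_\star\le n\sum_l|a_l|-a_0nm^{-5}<\|\mathbf X\|_\star .$$

Finally, $\langle\mathbf E_0,n\mathbf E_0\rangle=rn+O(1)$. The bound on the density of $\mu'$ and the identity $\int_{\mathbb T}|\sum_{i<n}e(\theta i)|^2d\theta=n$ give $|\langle\mathbf E_0,\mathcal H(g')\rangle|=O(n^{1-\epsilon})$. Since $\|\mathbf E_0\|_{\max}\le r/n$,
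$$\|\mathbf X'-\mathbf X\|_1\ge\frac nr\,|\langle\mathbf E_0,\mathbf X'-\mathbf X\rangle|=(a_0-o(1))\,n^2 .\qquad∎$$

## References

[1] A. Eamaz, F. Yeganegi, Y. Hu, M. Soltanalian, and S. Sun, "Collaborative automotive radar sensing via mixed-precision distributed array completion," arXiv:2403.08168, 2024.

[2] X. Zhang, Y. Cheng, X. Shang, and J. Liu, "CRB analysis for mixed-ADC based DOA estimation," arXiv:2403.09301, 2024.

[3] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

[4] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[5] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[6] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[7] S. Bhojanapalli and P. Jain, "Universal matrix completion," *Proc. ICML*, 2014.

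[8] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, 2014.

[9] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, 2013.

[10] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[11] A. Sen and B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel," *Ann. Probab.*, 2013.

[12] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[13] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures & Algorithms*, 1994.

[14] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures & Algorithms*, 1992.

[15] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

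[16] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.
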